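# Almost Sure Nonconvergence of Flexible Policy Iteration with Rank-Prioritized Replay and an Inexact Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible policy iteration (FPI) fits its critic by least squares, weighting each stored transition by the reciprocal rank of its temporal difference error. We ask whether the critic still converges when these weights are used. For a deterministic plant and a growing, well explored buffer, we show that it generically does not. Even with the policy held fixed, steps of at least a fixed size recur forever with probability one. With policy improvement, an arbitrarily small nondegenerate approximation error excludes convergence near the optimal critic. Without nondegeneracy or smallness, slowly vanishing numerical noise excludes every limit except an exact solution of the Bellman equation. In policy evaluation, the cause is that reciprocal ranks leave only the minimax critic as a possible limit and also make it repelling. Accumulating the weighted problems over time attains the minimax error.

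## I. Introduction

Flexible policy iteration was introduced by Gao, Si, Wen, Li and Huang [1] to tune a robotic knee from few gait cycles. In its incremental mode, each iteration stores one transition, sorts the buffer by temporal difference (TD) error, and refits the critic with weight $1/l$ on the sample of rank $l$. The convergence theorem in [1] assumes exact policy evaluation, and the accompanying error bound does not involve the weights. Yet the weights matter only when the critic is inexact. We ask whether FPI converges in that case.

*Related Approaches.* Reciprocal ranks come from Schaul et al. [2], who used them to draw minibatches for gradient steps. Priorities given by a power of the TD error amount to a change of loss function [3], [4]. Their least-squares counterpart is reweighted $\ell_p$ regression, which converges locally for $p<3$ and often diverges beyond that [5], [6]. Rank weights instead define a spectral risk [7].

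The closest work is by Ge and Jiang [8]. They observed, with a toy example and a numerical illustration, that alternating between ranking and fitting can oscillate near tied losses, and they stabilized the alternation by proximal terms. This leaves open whether failure is typical, and whether a growing buffer cures it. The classical oscillation of approximate policy iteration [9] is a different effect, caused by changes of policy.

*Problem Challenges.* For a fixed policy and buffer, the update is piecewise constant. Any fixed point without ties is therefore locally attracting, and linearization detects no instability. Theorems on avoiding unstable equilibria, such as Pemantle's [10], concern smooth dynamics with small steps. We borrow their plan of a random displacement followed by amplification, but must obtain both from changes of rank.

*Contributions and Significance.*

- First, we prove that prioritized policy evaluation almost surely fails to converge on every nondegenerate problem, from every initial critic (Theorem 1). Nondegenerate problems are generic (Lemma 2).
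- Second, we include policy improvement, both for nearly exact critics (Theorem 2) and for general smooth problems with vanishing numerical noise (Theorem 3).
- Third, we show that the same priorities, accumulated over time, attain the smallest possible worst-case Bellman error (Theorem 4).

Sections II and III describe the data and the algorithm. Section IV proves nonconvergence, Section V gives an example and the remedy, and Section VI concludes.

## II. Plant and Replay Buffer

The plant is $x^+=F(z)$, where $z=(x,u)$, and the stage cost is $U(z)$. Transitions are recorded at points $z_1,z_2,\dots$ of a compact box $\mathcal D\subset\mathbb R^d$, $d\ge2$. The buffer is $\mathcal B_n=\{z_1,\dots,z_n\}$, and $\mathcal F_n$ is the history through iteration $n$.

**Assumption 1.** Given $\mathcal F_{n-1}$, the sample $z_n$ has a density on $\mathcal D$ lying between two fixed positive constants.

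Thus sampling may be adaptive. We write $H_n=\sum_{l\le n}1/l$. The letters $c,C$ denote positive deterministic constants that may change from line to line. "For large $n$" means almost surely for all $n$ beyond a random index.

**Lemma 1.** *(i) Given deterministic families of polynomially many (in $n$) measurable sets, for large $n$ every set $S$ of the $n$th family satisfies*
$$cn\operatorname{vol}S-C\ln n\le\#(S\cap\mathcal B_n)\le Cn\operatorname{vol}S+C\ln n .$$
*(ii) Put $\kappa_l=((l+\ln n)/n)^{1/d}$. For large $n$, the $l$th largest value on $\mathcal B_n$ of any $\Lambda$-Lipschitz function $g$ is at least $\max_{\mathcal D}g-C\Lambda\kappa_l$. Moreover $\sum_{l\le n}\sqrt{\kappa_l}/l\le C$.*

*Proof.* Each count lies stochastically between two binomial variables, so Chernoff's bound and the Borel–Cantelli lemma give (i). Apply (i) to the dyadic sub-boxes of volume at least $1/n$. Some box of diameter at most $C\kappa_l$ then contains a maximizer of $g$ and at least $l$ samples. The last claim follows from $\sqrt{\kappa_l}\le(l/n)^{1/(2d)}+(\ln n/n)^{1/(2d)}$. ∎

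## III. FPI with Rank-Prioritized Replay

### A. The Prioritized Update

The critic is $W^T\phi(z)$ with $W\in\mathbb R^L$. Its TD error is
$$\delta(W,z)=U(z)-W^T\psi(W,z),\qquad \psi(W,z)=\phi(z)-\phi\big(F(z),h(F(z))\big).$$
In *policy evaluation*, $h$ is fixed and $\psi$ does not depend on $W$. In *full FPI*, $h$ is greedy for $W$.

We assume that $\delta$ is $C^\infty$ for the weights under consideration. In both cases $\nabla_W\delta=-\psi$. For the greedy policy, this holds because $W'\mapsto U-W'^T\psi(W,z)$ majorizes $\delta(W',z)$ and touches it at $W$.

At iteration $n$, the sample $z_n$ is stored and $\mathcal B_n$ is sorted by decreasing $|\delta(W_n,\cdot)|$, with ties broken by age. With $\lambda(z)$ the reciprocal rank of $z$, the update of [1] is
$$W_{n+1}\in\arg\min_W\sum_{z\in\mathcal B_n}\lambda(z)\big(U(z)-W^T\psi(W_n,z)\big)^2. \tag{1}$$
Set $s_n=W_{n+1}-W_n$, $f_W=\frac12\delta(W,\cdot)^2$ and $v_W=\nabla_Wf_W=-\delta\psi$. Let $G_n(W)=\sum_{\mathcal B_n}\lambda v_W$, with ranks computed at $W$. Then (1) is equivalent to
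$$A_ns_n=-G_n(W_n),\qquad A_n=\sum_{\mathcal B_n}\lambda\,\psi\psi^T\ \text{ at }W_n. \tag{2}$$

We need two identities. If $E_k$ is the set of the top $k$ samples, then
$$\lambda(z)=\frac1n+\sum_{k<n}\frac{\mathbf 1\{z\in E_k\}}{k(k+1)}. \tag{3}$$
If $z_n$ enters at rank $l_0$, and $z_{(l)}$ has rank $l$ in $\mathcal B_{n-1}$, then
$$G_n(W)-G_{n-1}(W)=\frac{v_W(z_n)}n+\sum_{l=l_0}^{n-1}\frac{v_W(z_n)-v_W(z_{(l)})}{l(l+1)}. \tag{4}$$
For bounded $W$, this difference is $O(1/l_0)$.

### B. Nondegenerate Approximation Error

For a fixed policy, let $\mathcal E(W)=\max_{\mathcal D}|U-W^T\psi|$. A coordinate of a point of $\mathcal D$ is *free* if it is not at a bound of the box.

**Definition 1.** The pair $(U,\psi)$ is *nondegenerate* if $\mathcal E$ has a minimizer $W^\circ$ with $\mathcal E(W^\circ)>0$ such that:

(a) $f_{W^\circ}$ attains its maximum at finitely many *peaks* $\zeta_1,\dots,\zeta_J$, with $J\ge2$. At each peak, its Hessian in the free coordinates is negative definite and its derivatives in the other coordinates are nonzero.

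(b) The vectors $v_{W^\circ}(\zeta_j)$ are affinely independent, and $\sum_jp_jv_{W^\circ}(\zeta_j)=0$ for a probability vector $p>0$.

(c) The values of $\psi$ and of its derivatives in the free coordinates, taken at the peaks, span $\mathbb R^L$.

These are the usual regularity conditions of semi-infinite programming [11]. Their genericity follows by a standard transversality argument (compare [12]).

**Lemma 2.** *Let $L>d$. Add polynomials of degree at most $3L+5$ to $U$ and to each component of $\psi$. For Lebesgue almost every choice of coefficients, the resulting pair is nondegenerate.*

*Proof.* These polynomials can prescribe all derivatives up to order two at any $L+2$ points. We use the parametric form of Sard's theorem: if a smooth system has surjective derivative in its parameters, then for almost every parameter it has surjective derivative in its unknowns at every solution. In particular, an overdetermined system then has no solution. So, almost always, $\psi$ has no zero and no $W$ makes $\delta$ vanish at $L+1$ given points.

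Fix $J\le L+1$, signs $\sigma_j$, and $J$ relatively open faces of $\mathcal D$. Consider
$$\sigma_j\delta(W,\zeta_j)=\eta,\qquad\nabla_{\rm free}\delta(W,\zeta_j)=0,\qquad\sum_jp_j\sigma_j\psi(\zeta_j)=0 .$$
The unknowns are $W$, $\eta$, a positive probability vector $p$, and distinct points $\zeta_j$ of these faces. The system is square, so almost always its Jacobian is invertible at every solution. Each of the following additions makes it overdetermined, and is thus almost always impossible:

- a vanishing derivative of $\delta$ in a nonfree coordinate at some $\zeta_j$;
- a unit null vector of the free Hessian of $\delta$ at some $\zeta_j$;
- a further point satisfying the first two equations.

At a minimizer of $\mathcal E$, zero lies in the convex hull of the values of $v_W$ at the maximizers of $f_W$. A minimal such representation solves the system and gives (b). The exclusions give (a), with $J\ge2$ because $\psi\ne0$. If (c) failed, some nonzero variation of $W$ alone would lie in the kernel of the Jacobian. ∎

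## IV. Qualitative Properties of Prioritized FPI

To treat policy evaluation and full FPI together, we study (2) with $\psi=-\nabla_W\delta$ under the following assumption. It remains in force through Lemma 7.

**Assumption 2.** The residual $\delta$ is smooth in $(\varepsilon,W,z)$ for small $\varepsilon\ge0$ and $\varepsilon|W|\le R$. At $\varepsilon=0$ it is the residual $\delta_0$ of a nondegenerate pair, to which $\mathcal E$, $W^\circ$ and $p$ refer. Furthermore,
$$|\nabla_W\delta|\le C,\quad|\nabla^2_W\delta|\le C\varepsilon,\quad|\nabla_z\delta|\le C(1+|W|),\quad|\delta-\delta_0|\le C\varepsilon(1+|W|^2).$$

Policy evaluation is the case $\varepsilon=0$. The constants $c,C$ never depend on $\varepsilon$. Call iteration $n$ *quiet* if $\varepsilon|W_n|\le R$ and $|s_n|\le\rho$. We take $R$ and $\rho$ small, then $\varepsilon$ small, and show that the iterations cannot remain quiet.

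### A. Samples Near the Peaks

Choose small disjoint neighborhoods $O_j$ of the peaks, and then a small ball $\mathcal N$ around $W^\circ$. By (a) and the implicit function theorem, for $W\in\mathcal N$ the function $f_W$ has a unique maximizer $\zeta_j(W)$ in $O_j$. It moves smoothly within the face containing $\zeta_j$. Its height $M_j(W)=f_W(\zeta_j(W))$ has gradient $v_j(W):=v_W(\zeta_j(W))$. Outside $\bigcup_jO_j$ we have $f_W\le\min_jM_j-c$.

In $O_j$, let $y$ be the free coordinates centered at $\zeta_j(W)$, and let $\nu\ge0$ be the distances from the active bounds. The *depth* $D=M_j(W)-f_W$ is comparable to $|y|^2+|\nu|_1$. Put $q=\frac12\dim y+\dim\nu$. This number depends on $j$ and is at least $1$.

**Lemma 3.** *There are $c_1,t_0>0$ such that the following holds for large $n$, uniformly in $W\in\mathcal N$, $j$ and $0\le t<t'\le t_0$. At most $Cnt'^q+C\ln n$ samples of $O_j$ have $D\le t'$. The band $\{t<D<t'\}\subset O_j$ has volume at least $ct'^{\,q-1}(t'-t)$ and contains at least*
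$$cn\,t'^{\,q-1}(t'-t)-C\ln n$$
*samples. Both lower bounds also hold for the part of the band where $e^Ty\ge c_1\sqrt{t'}$, for any unit vector $e$.*

*Proof.* Write $(y,\nu)=(\sqrt r\,y_0,r\nu_0)$ with $|y_0|^2+|\nu_0|_1=1$. The volume element is $r^{q-1}dr$ times a fixed angular measure. By (a), $c\le\partial D/\partial r\le C$. Integration gives two-sided volume bounds for bands. For the last assertion, integrate only over $e^Ty_0\ge\frac12$ and $D>(t+t')/2$.

Since $q\ge1$, a band of width $w$ has volume $O(w)$. Rounding $W,t,t',e$ to a grid of mesh $n^{-2}$ therefore places each set between two members of a polynomial family whose volumes differ by $O(1/n)$. Apply Lemma 1(i). ∎

Set $\gamma=\min_jp_j/12$, $\beta=\gamma/(8d)$ and $I_n=[n^\gamma,n^{1-\gamma}]$. Let $\operatorname{dist}(z)=\min_j|z-\zeta_j(W)|$. For $W\in\mathcal N$ and large $n$, Lemma 1(ii) gives, in either $\mathcal B_n$ or $\mathcal B_{n-1}$,
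$$\operatorname{dist}(z)\le C\sqrt{\kappa_l}\ \text{ at rank }l,\qquad\sum_z\lambda(z)\operatorname{dist}(z)\le C, \tag{5}$$
$$f_W(z)\ge\max_jM_j(W)-n^{-2\beta}\ \text{ at ranks up to }n^{1-\gamma/2}. \tag{6}$$
In particular, the samples in (6) lie in $\bigcup_jO_j$.

### B. Structure of Quiet Iterations

Rank $\mathcal B_{n-1}$ at $W_n$, and let $\pi_j(k)$ be the fraction of the top $k$ samples lying in $O_j$. Call $n$ *balanced* if $W_n\in\mathcal N$ and
$$\sum_{k\in I_n:\ \pi_j(k)\ge\gamma}\frac1k\ge\gamma H_n\qquad\text{for every }j.$$
This event belongs to $\mathcal F_{n-1}$.

**Lemma 4.** *Every large quiet $n$ is balanced, and there is a probability vector $\tilde p$ with*
$$\Big|\sum_j\tilde p_jv_j(W_n)\Big|\le\frac C{H_n},\qquad \max_{i,j}|M_i(W_n)-M_j(W_n)|\le n^{-2\beta}. \tag{7}$$
*If $N<n$ are both large and quiet, then $|W_n-W_N|\le C/H_N$.*

*Proof.* At $\varepsilon=0$, implicit differentiation gives
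$$\nabla^2M_j(W^\circ)=\psi\psi^T+\delta^2\,\partial_y\psi\,(-\nabla_y^2f)^{-1}\partial_y\psi^T ,$$
evaluated at $\zeta_j$. By (c), $S=\sum_jp_j\nabla^2M_j(W^\circ)$ is positive definite. The convex function $\mathcal E^2/2$ locally majorizes $\sum_jp_jM_j$, with equality at $W^\circ$. Hence $W^\circ$ is its only minimizer. Condition (c) also gives $\mathcal E(W)\ge c|W|-C$.

Write $W=W_n$ and $H=H_n$, and let $\langle g\rangle=(H^{-1}\sum\lambda g^2)^{1/2}$. The step $s_n$ minimizes $\langle\delta-\psi^Ts\rangle$, where $\delta,\psi$ are evaluated at $W$. Thus
$$\langle\delta\rangle\le\langle\delta-\psi^T(W^\circ-W)\rangle+C\rho .$$
Apply Lemma 1(ii) on the left and Taylor's formula on the right:
$$\mathcal E(W)\le\mathcal E(W^\circ)+C\rho+C\varepsilon(1+|W|^2)+C(1+|W|)/H .$$
For small $R$, this bounds $|W|$. It then forces $W$ as close to $W^\circ$ as we wish, once $\rho$, $\varepsilon$ and $1/H$ are small.

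Let $P_j$ be the total weight in $O_j$. By (5), $\sum_jP_j=H-O(1)$, and moving the samples in (2) to their peaks costs $O(1)$. Therefore
$$\sum_jP_j\Big(1-\frac{\psi^Ts_n}{\delta}\Big|_{\zeta_j(W)}\Big)v_j(W)=O(1).$$
The factors in parentheses are $1+O(\rho)$. Normalizing the coefficients defines $\tilde p$ and gives the first part of (7). By (b), $\tilde p$ is close to $p$, so $P_j\ge p_jH/2\ge6\gamma H$.

By (3), $P_j=\sum_{k<n}\pi_j(k)/k+O(1)$. Ranks outside $I_n$ contribute at most $2\gamma H+O(1)$, and ranks with $\pi_j(k)<\gamma$ contribute at most $\gamma H$. So $n$ is balanced. Each $O_j$ then contains a sample covered by (6), which completes (7).

Finally, consider the map $(W,\tilde p)\mapsto\big(\sum_j\tilde p_jv_j,\,(M_j-M_1)_{j\ge2}\big)$. At $(W^\circ,p)$ and $\varepsilon=0$, a null vector $(e,\dot p)$ of its derivative satisfies $Se+\sum_j\dot p_jv_j=0$ and $\sum_j\dot p_j=0$, with $v_j^Te$ independent of $j$. Thus $e^TSe=0$, so $e=0$, and (b) gives $\dot p=0$. The map is therefore bi-Lipschitz nearby, uniformly in small $\varepsilon$. The last claim follows from (7). ∎

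For a large balanced $N$, we record two facts.

(F1) *For every split of the peaks into two nonempty groups, some $k\in I_N$ has $\pi_i(k),\pi_j(k)\ge\gamma$ with $i,j$ in different groups.* Otherwise, at each $k\in I_N$ one group has all its fractions below $\gamma$, and hence total fraction below $1/12$. Totals change by at most $1/k$ between consecutive ranks, so this is always the same group. That contradicts balance.

Let $m$ be the least $k\in I_N$ at which two fractions are at least $\gamma$.

(F2) *For each $j$, the ranks $k\in I_N$ with $k\ge mN^{-\beta/2}$ and $\pi_j(k)\ge\gamma$ satisfy $\sum1/k\ge cH_N$.* This follows from balance unless $\pi_j(k)\ge\gamma$ at some smaller $k\in I_N$. In that case, the argument for (F1) shows that $\pi_j\ge\gamma$ throughout $[mN^{-\beta/2},m)$.

### C. Displacement and Amplification

For such an $N$, write $H=H_N$ and define
$$\omega(e)=\max_j|v_j(W_N)^Te|,\qquad\|e\|^2=|e|^2+H\omega(e)^2 .$$
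We will see that $A_n$ is bounded in this norm. The next lemma shows that changes of rank produce a response larger by a factor of order $H$.

**Lemma 5.** *Let $N<n$ be large and quiet, and let $\Delta=W_n-W_N$ satisfy $|\Delta|\ge1/(mH^2)$. Then*
$$\Delta^T\big(G_N(W_n)-G_N(W_N)\big)\ge cH\|\Delta\|^2 .$$

*Proof.* We work in $\mathcal B_N$. Unprimed quantities refer to $W_N$ and primed ones to $W_n$. Put $b=f'-f$. Since $\nabla_W^2f\succeq-C\varepsilon I$ on $\mathcal N$, the left side is at least $\Gamma-C\varepsilon H|\Delta|^2$, where $\Gamma=\sum(\lambda'-\lambda)b$. It suffices to prove $\Gamma\ge cH\|\Delta\|^2$.

For a rank $k$, let $\tau,\tau'$ be the $k$th largest values of $f,f'$, and let $\theta=\tau'-\tau$. Then $b\ge\theta$ on $E_k'\setminus E_k$ and $b\le\theta$ on $E_k\setminus E_k'$. These sets have equal size, so (3) gives
$$\Gamma=\sum_{k<N}\frac{\Gamma_k}{k+1},\qquad\Gamma_k=\frac1k\sum_{E_k\triangle E_k'}|b-\theta|. \tag{8}$$

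Say that a rank $k\in[N^\gamma,2N^{1-\gamma}]$ *meets* $O_j$ if at least $\gamma k/3$ members of $E_k$ lie there. In that case, by (6) and Lemma 3, the depth $t=M_j-\tau$ satisfies
$$t\le N^{-2\beta},\qquad Nt^q\ge ck. \tag{9}$$
In $O_j$ we have $f-\tau=t-D$ and $f'-\tau'=t-D+b-\theta$. If these numbers have strictly opposite signs, the sample lies in $E_k\triangle E_k'$, and we say that it *switches*. Taylor's formula in $O_j$ gives
$$b=b_j+g_j^Ty+O(|\Delta|D), \tag{10}$$
where $b_j=v_j^T\Delta+O(|\Delta|^2)$ and $g_j=\nabla_y(v^T\Delta)|_{y=0,\nu=0}+O(|\Delta|^2)$. Recall that $|\Delta|\le C/H$.

*Case 1: $\omega:=\omega(\Delta)\ge|\Delta|/\sqrt H$.* By (7), a convex combination of the numbers $v_j^T\Delta$ is $O(|\Delta|/H)$. These numbers equal $M_j'-M_j+O(|\Delta|^2)$, so (7) also shows that they differ from each other by $O(H^{-2})$. Hence
$$\omega\le C/H^2,\qquad\max_jb_j-\min_jb_j\ge\omega/2 .$$
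Split the peaks at the largest gap among the $b_j$. By (F1), there are $k_0\in[m,N^{1-\gamma}]$ and two peaks whose values $b_j$ differ by at least $\omega/(2J)$, such that every $k\in[k_0,2k_0]$ meets both neighborhoods.

For each such $k$, one of the two peaks has $|b_j-\theta|\ge2a$, where $a=\omega/(8J)$. On its region $\{D\le2t\}$, (9) and (10) give $|b-b_j|\le C|\Delta|N^{-\beta}\le a$. Thus $b-\theta$ has constant sign and modulus at least $a$ there. All samples in a band of width $\min(a,t)$ on one side of depth $t$ switch.

By Lemma 3 and (9), there are at least $ck\min(a/t,1)-C\ln N$ of them. The logarithmic term is negligible, since $k\ge N^\gamma$ and $ka/t\ge cN^{2\beta}H^{-5/2}$. Therefore
$$\Gamma_k\ge c\min(a^2N^{2\beta},a)\ge cH^2\omega^2 .$$
Summing (8) over $[k_0,2k_0]$ gives $\Gamma\ge cH^2\omega^2\ge cH\|\Delta\|^2$.

*Case 2: $\omega(\Delta)<|\Delta|/\sqrt H$.* By (c) and continuity, some peak has $|g_j|\ge c|\Delta|$. Put $e=g_j/|g_j|$ and $a=c_1|g_j|/6$. By (10), for all sufficiently small $r$,
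$$\pm(b-b_j)\ge3a\sqrt r\quad\text{on }\{D\le r,\ \pm e^Ty\ge c_1\sqrt r\}. \tag{11}$$
Take any rank $k$ in (F2); it meets $O_j$. In each row below, intersect the band with the half-space in (11), using the indicated sign and taking $r$ to be the upper end of the band. By (11), every sample in that intersection switches.

| Situation | Band of depths | Sign | Lower bound on $\lvert b-\theta\rvert$ |
|---|---|---|---|
| $t\ge a^2,\ b_j\ge\theta$ | $(t,\ t+a\sqrt t)$ | $+$ | $a\sqrt t$ |
| $t\ge a^2,\ b_j<\theta$ | $(t-a\sqrt t,\ t)$ | $-$ | $a\sqrt t$ |
| $t<a^2,\ b_j-\theta>-a^2$ | $(a^2,\ 2a^2)$ | $+$ | $3a^2$ |
| $t<a^2,\ b_j-\theta\le-a^2$ | $(0,\ t)$ | $-$ | $a^2$ |

Lemma 3 and (9) supply at least $cka/\sqrt t$ samples in the first two rows and at least $ck$ in the last two. The logarithmic term is again negligible, since $ka/\sqrt t\ge cN^{\beta/2}H^{-2}$. In every row, $\Gamma_k\ge ca^2$. Summing over (F2) gives $\Gamma\ge cH|\Delta|^2\ge cH\|\Delta\|^2$. ∎

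The displacement that Lemma 5 requires is supplied by a single new sample.

**Lemma 6.** *For large balanced $N$,*
$$\Pr\big(|G_N(W_N)|\ge c/m\ \big|\ \mathcal F_{N-1}\big)\ge c/N .$$

*Proof.* Two neighborhoods each contain at least $\gamma m$ of the top $m$ samples of $\mathcal B_{N-1}$. Name them $O_i,O_j$ so that the $\lceil\gamma m/2\rceil$th highest sample of $O_i$ outranks that of $O_j$. Let $t$ be its depth. Lemma 3 gives $Nt^q\ge cm$.

With conditional probability at least $cm/N$, the sample $z_N$ falls in the band $\{t/2<D<t\}$ of $O_i$. Its rank $l_0$ is then at least $cm$, by Lemma 3. It also outranks at least $\gamma m/2$ samples of $O_j$ whose old ranks are at most $m$.

By (b), there is a bounded vector $e$ with $e^T(v_i(W_N)-v_{j'}(W_N))=2$ for all $j'\ne i$. Multiply (4) by $e^T$. At ranks up to $N^{1-\gamma/2}$, (6) shows that the numerator is at least $1$ outside $O_i$ and at least $-CN^{-\beta}$ inside it. Since $m\le N^{1-\gamma}$, there is $c_2>0$ with
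$$e^T(G_N-G_{N-1})\ge\frac{\gamma}{2(m+1)}-\frac{CN^{-\beta}}m-\frac C{N^{1-\gamma/2}}\ge\frac{c_2}m .$$

With conditional probability at least $c$, the sample instead falls outside all the neighborhoods. Then (4) and (6) give $|G_N-G_{N-1}|=o(1/m)$. If $e^TG_{N-1}\ge-c_2/(2m)$, the first event proves the lemma. Otherwise the second does. ∎

**Lemma 7.** *Almost surely, infinitely many iterations are not quiet.*

*Proof.* Let $\Omega$ be the event that every $n\ge n_0$ is quiet and satisfies the estimates of Lemmas 1 and 3. It suffices to show $\Pr(\Omega)=0$ for each large $n_0$.

By Lemmas 4 and 6 and the conditional Borel–Cantelli lemma, almost surely on $\Omega$ there are infinitely many balanced $N$ with $|G_N(W_N)|\ge c/m$. We show that $\Pr(\Omega\mid\mathcal F_N)\le\frac12$ at every large such $N$. Since $\Pr(\Omega\mid\mathcal F_N)\to1$ almost surely on $\Omega$, this proves the lemma.

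Put $T=\lceil2\log_2N\rceil$, and let $C_1$ be a large constant. With conditional probability at least $1-CT/H^d\ge\frac12$, the next $T$ samples all stay at distance at least $C_1/H$ from the points $\zeta_j(W_N)$. Suppose that this event and $\Omega$ both occur, and let $N\le n\le N+T$.

Since $|A_N|\le CH$, (2) gives $|s_N|\ge c/(mH)$. By Lemma 4, the new samples are at distance at least $1/H$ from the points $\zeta_j(W_n)$. By (5), their insertion ranks, computed at $W_n$, are at least $cN/H^{2d}$. Hence (4) gives
$$|G_n(W_n)-G_N(W_n)|\le CH^{2d+1}/N\le|s_N|. \tag{12}$$
Lemma 4 also gives $|\psi(W_n,z)^Te|\le C\omega(e)+C|e|(\operatorname{dist}(z)+1/H)$. By (5), therefore,
$$e^TA_ne\le C\|e\|^2\qquad\text{for all }e. \tag{13}$$

Write $\Delta_n=W_n-W_N$, and suppose that $\|\Delta_n\|\ge\|s_N\|$, as holds for $n=N+1$. Then $|\Delta_n|\ge c\|\Delta_n\|/\sqrt H\ge1/(mH^2)$. Combining Lemma 5 with (2), (12), (13) and the Cauchy–Schwarz inequality,
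$$cH\|\Delta_n\|^2\le C\|\Delta_n\|\big(\|s_n\|+\|s_N\|\big).$$
For large $N$, it follows that $\|s_n\|\ge3\|\Delta_n\|$, so $\|\Delta_{n+1}\|\ge2\|\Delta_n\|$. By induction, $\|\Delta_{N+T}\|\ge cN^2/(mH)>1$. But Lemma 4 gives $\|\Delta_{N+T}\|\le C/\sqrt H$. The two events are thus incompatible. ∎

### D. Nonconvergence

**Theorem 1 (policy evaluation).** *Let Assumption 1 hold, let the policy be fixed, and let $(U,\psi)$ be nondegenerate. There is a deterministic $\rho>0$ such that, for every initial critic, the iterates (1) satisfy*
$$\limsup_{n\to\infty}|W_{n+1}-W_n|\ge\rho\quad\text{almost surely}.$$

*Proof.* Apply Lemma 7 with $\varepsilon=0$. ∎

Now let the plant and cost depend on a parameter $\varepsilon$, and write $\bar\delta(\varepsilon,W,z)$ for the TD error under the greedy policy.

**Theorem 2 (full FPI).** *Let Assumption 1 hold. Suppose that $\bar\delta(0,W^*,\cdot)=0$, that $\bar\delta$ is smooth for $(\varepsilon,W)$ near $(0,W^*)$, and that the pair $(\partial_\varepsilon\bar\delta,-\nabla_W\bar\delta)$ at $(0,W^*)$ is nondegenerate. There are $R,\rho,\varepsilon_0>0$ such that, for each $0<\varepsilon\le\varepsilon_0$ and every initial critic, almost surely*
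$$|W_n-W^*|>R\quad\text{or}\quad|W_{n+1}-W_n|>\rho\varepsilon$$
*for infinitely many $n$. In particular, FPI almost surely has no limit in the open ball of radius $R$ about $W^*$.*

*Proof.* Substitute $W=W^*+\varepsilon w$ and divide the residual by $\varepsilon$. This preserves the ranks and the form of (2). The new residual is
$$\int_0^1\big(\partial_\varepsilon\bar\delta+w^T\nabla_W\bar\delta\big)(t\varepsilon,\,W^*+t\varepsilon w,\,z)\,dt ,$$
which satisfies Assumption 2. Apply Lemma 7. ∎

*Remark 1.* The priorities cause this failure. Take independent, identically distributed samples and equal weights. Policy evaluation then converges by the strong law of large numbers. In the setting of Theorem 2, the update maps converge in $C^1$ to a Gauss–Newton map. That map moves $W^*$ by $O(\varepsilon)$ and has derivative $O(\varepsilon+R)$ on the ball. For small $R$ and $\varepsilon$, every run that is in the ball at a sufficiently late time therefore converges.

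*Remark 2.* Both theorems allow the supplemental value of [1], which replaces $U$ by $U+\alpha_n\mathcal V$, provided $\mathcal V$ is smooth and $\alpha_n=O(n^{-3})$. This includes the choice $\alpha_n=0.9^n$ made there. One adds $\alpha$ to the grid in Lemma 3. The extra terms in Lemma 5 are $O(N^{-3})=o(|\Delta|^2)$ per sample, and the other estimates absorb them as well.

Nondegeneracy and smallness can both be dropped if the arithmetic is slightly noisy.

**Theorem 3.** *Let Assumption 1 hold, with either a fixed or a greedy policy. Let $\delta$ be smooth for $W$ in an open set $\mathcal W$, with $\psi(W,z)\ne0$ whenever $U(z)\ne0$. Add to each update (1) an independent error uniform on $[-\sigma_n,\sigma_n]^L$, where $\sigma_n\to0$ and $\ln\sigma_n=o(\ln n)$. Almost surely, if $W_n\to W_\infty\in\mathcal W$, then $\delta(W_\infty,\cdot)=0$ on $\mathcal D$.*

*Proof.* Let $M(W)=\max_{\mathcal D}f_W$. The hypothesis gives $v_W\ne0$ wherever $\delta\ne0$. So $\{M>0\}$ is covered by the interiors of countably many compact cubes in $\mathcal W$, each with a constant $c_0>0$ such that $f_W(z)\ge M(W)-c_0$ implies $|v_W(z)|\ge c_0$.

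Suppose that $W_n$ converges to an interior point of one such cube. Then (2) gives $G_n(W_n)=o(H_n)$. For small $\gamma>0$, depending on the cube, the weighted mean of $v_{W_n}$ over the top $n^{1-\gamma}$ samples eventually has norm at most $c_0/2$. This is because the remaining samples have total weight $\gamma H_n+O(1)$.

By Lemma 1(ii), these top samples have $f_{W_n}\ge M(W_n)-\eta^2$, where $\eta=n^{-\gamma/(4d)}$. Their gradients have norm at least $c_0$, so two of them differ by at least $c$ in some coordinate $i$. Taylor's formula at those two samples gives, for all large $n$,
$$M(W_n+\eta e_i)+M(W_n-\eta e_i)-2M(W_n)\ge c\eta. \tag{14}$$

Near the cube, $M+C|W|^2$ is convex and Lipschitz. Its second difference is thus nonnegative and has integral $O(\eta^2)$ along each coordinate segment. So (14) holds on a subset of length $O(\eta)$ of each such segment. The probability that $W_n$ lies in the cube and satisfies (14) for some $i$ is therefore $O(\eta/\sigma_{n-1})\to0$. Hence this almost surely does not happen for all large $n$. ∎

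## V. An Example and a Remedy

### A. A Perturbed Linear Quadratic Regulator

Take $x^+=x+u$, $\phi=(x^2,xu,u^2)$, $\mathcal D=[-\frac12,1]\times[-1,1]$, and
$$U=x^2+u^2+\varepsilon x^2(4u^3-3u),\qquad0<\varepsilon<1 .$$
This cost is positive definite on $\mathcal D$. For any stabilizing linear policy, the Lyapunov equation is uniquely solvable, so the components of $\psi$ form a basis of the quadratic forms. Some $W^\circ$ therefore has TD error $\varepsilon x^2(4u^3-3u)$.

Its peaks are at $x=1$ and $u=-1,-\frac12,\frac12,1$, with alternating signs, and they satisfy (a). Any three of the vectors $\phi(\zeta_j)$ are independent, and the signed vectors have mean zero for $p=(1,2,2,1)/6$. Hence $W^\circ$ minimizes $\mathcal E$, and (b) and (c) hold.

Theorem 1 thus applies for every such $\varepsilon$. With greedy actions taken over $\mathbb R$, Theorem 2 applies at the optimal critic of the unperturbed regulator.

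### B. Accumulating the Priorities

The instability comes from discarding the previous weights at every step. Retaining past weights is an old device in Chebyshev approximation [13]. The version below is the standard scheme of following the leader against best responses [14].

Fix the policy. Let $\ell_n(W)=H_n^{-1}\sum_{\mathcal B_n}\lambda(z)\delta(W,z)^2$, with ranks computed at $W_n$, and replace (1) by
$$W_{n+1}=\arg\min_W\Big(|W|^2+\sum_{i\le n}\ell_i(W)\Big). \tag{15}$$
This requires only a running sum of the normal equations.

**Theorem 4.** *Let Assumption 1 hold, and let the components of $\psi$ be linearly independent. For large $n$, the average $\bar W_n=n^{-1}\sum_{i\le n}W_i$ of the iterates (15) satisfies*
$$\mathcal E(\bar W_n)\le\Big(1+\frac C{\ln n}\Big)\min_W\mathcal E(W)+\frac C{\sqrt n}.$$
*For a nondegenerate pair, $\bar W_n\to W^\circ$ almost surely, whatever the sampling densities.*

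*Proof.* Let $\Phi_n$ be the minimum in (15). Lemma 1(ii), applied to $|e^T\psi|$, gives $\sum_{\mathcal B_n}\psi\psi^T\succeq cnI$. Since $\lambda\ge1/n$, the objective in (15) has Hessian at least $(cn/H_n)I$. Also, $\sqrt{\ell_n}$ is $C$-Lipschitz. Therefore
$$\Phi_n-\Phi_{n-1}\ge\min_{r\ge0}\Big[\frac{cn}{H_n}r^2+\big(\sqrt{\ell_n(W_n)}-Cr\big)_+^2\Big]\ge\frac{\ell_n(W_n)}{1+CH_n/n}.$$

The residuals lie in a finite-dimensional space of smooth functions, so $\delta(W,\cdot)$ is $C\mathcal E(W)$-Lipschitz. Lemma 1(ii) gives $\sqrt{\ell_n(W_n)}\ge(1-C/H_n)\mathcal E(W_n)$. For large $n$, then,
$$\mathcal E(W_n)^2\le(1+C/H_n)(\Phi_n-\Phi_{n-1}).$$

Evaluating (15) at a minimizer of $\mathcal E$ gives $\Phi_n\le C+n(\min\mathcal E)^2$. The bound now follows from the Cauchy–Schwarz inequality, the estimate $\sum_{i\le n}1/H_i\le Cn/H_n$, and convexity of $\mathcal E$. The finitely many early iterates contribute $o(n^{-1/2})$. For a nondegenerate pair, $\mathcal E$ is coercive and has the unique minimizer $W^\circ$, so $\bar W_n\to W^\circ$. ∎

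## VI. Conclusion

Reciprocal-rank replay changes the target of policy evaluation from the least-squares critic to the minimax critic. On generic problems it also prevents convergence to that target, even with a deterministic plant and unlimited data. The failure persists under policy improvement for nearly exact critics, and for general inexact critics under vanishing noise. For a fixed policy, accumulating the weighted problems reaches the target.

These results concern a growing buffer that covers the sampling region. They do not contradict the experiments in [1], which use at most 100 stored transitions and stop at a gait tolerance, and they do not imply closed-loop instability. Whether Theorem 3 holds without numerical noise remains open.
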